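\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}

\title{Generalization Bound for the Generalized Tensor Trace Norm\\ via Telescoping Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

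\begin{document}
\maketitle

\begin{abstract}
The Generalized Tensor Trace Norm (GTTN) regularizes all the flattenings of a multi-task parameter tensor at once. The main theorem about it, due to Zhang, Zhang and Wang, is a generalization bound. However, its proof needs a formula for the dual norm and the matrix Bernstein inequality, and we show that the bound is false as printed. In this paper, we correct the statement and give a short proof under the original assumptions and with explicit constants. The dual norm is not used, and the required estimate for random matrices is proved from scratch in three displayed formulas, after a lemma that amounts to $\ln t\le t-1$. The proof needs neither Lieb's concavity theorem, nor the Golden--Thompson inequality, nor a matrix Khintchine inequality.
\end{abstract}

\section{Introduction}

In multi-task learning \citep{caruana97}, a common way to share information among tasks is to ask that their parameters jointly have low rank. When the parameters form a matrix, this is done with the matrix trace norm \citep{mp13}. When they form a tensor, it is done with trace norms of its flattenings \citep{rabp13,wst14,yh17}. \citet{zzw20} proposed the GTTN, a convex combination of the trace norms of all the flattenings. Their main theoretical result, Theorem 4, bounds the generalization loss of a linear model under a GTTN constraint.\footnote{We refer throughout to the arXiv paper of February 2020 and make no claim about the text of the later conference version.}

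Bounds of this type are proved in two steps. A routine scalar argument reduces the problem to the expected spectral norm of a sum of independent random matrices, and then that norm is estimated. The difficulty lies in the second step, which is normally delegated to the matrix Bernstein inequality. The standard proof of that inequality rests on a deep theorem of Lieb. The simplest elementary substitute we know \citep{tropp15} proves a matrix Khintchine inequality and then applies it twice.

In this paper, we carry out the second step directly. We reveal the summands one at a time and follow the conditional expectation of the projection onto the top eigenvector of the sum. The entropy of this matrix can drop by at most the logarithm of the dimension, and this limits how far its square root can move. One application of the Cauchy--Schwarz inequality then gives the Bernstein bound.

The theorem cannot be proved literally as printed. Its derivation misplaces a factor of the sample size, omits a square root, and underestimates the variance of one flattening, and we give counterexamples (Theorem \ref{thm_false}). What we prove (Theorem \ref{thm_main}) is the bound that the original argument yields once these three slips are repaired. It covers all orders, dimensions and combination coefficients, and it has no additional assumption.

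\section{Existing Bound and Proofs}

We keep the setting of \citet{zzw20}. There are $m$ tasks, and the parameter is $\cW\in\mathbb{R}^{d_1\times\ldots\times d_p}$ with $d_p=m$. We write $[p]=\{1,\ldots,p\}$ and $d=d_1\cdots d_{p-1}$. For a nonempty proper subset $\bs$ of $[p]$, the flattening $\cW_{\{\bs\}}$ is the matrix whose rows are indexed by the axes in $\bs$ and whose columns are indexed by the other axes. Its two dimensions add up to $d_{\bs}=\prod_{i\in\bs}d_i+\prod_{i\notin\bs}d_i$. Sums and minima over $\bs$ range over all such subsets. For fixed coefficients $\alpha_{\bs}\ge0$ with sum $1$, the GTTN is
\begin{equation*}
\vertiii{\cW}_*=\sum_{\bs}\alpha_{\bs}\|\cW_{\{\bs\}}\|_*.
\end{equation*}
Here $\|\cdot\|_*$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the trace, spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We read $1/0$ as $+\infty$.

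Task $i$ has $n_0$ examples $(\bx^i_j,y^i_j)$ drawn from a distribution $\mathcal{D}_i$, with $\bx^i_j\in\mathbb{R}^{d_1\times\ldots\times d_{p-1}}$, and all the $mn_0$ examples are independent. With $\cW_i$ the $i$th slice along the task axis, the empirical and generalization losses are
\begin{equation*}
\hat L(\cW)=\frac{1}{mn_0}\sum_{i=1}^m\sum_{j=1}^{n_0}l(\langle\cW_i,\bx^i_j\rangle,y^i_j),\qquad
L(\cW)=\frac1m\sum_{i=1}^m\E_{(\bx,y)\sim\mathcal{D}_i}\,l(\langle\cW_i,\bx\rangle,y).
\end{equation*}
The estimator $\hat\cW$ minimizes $\hat L$ over $\mathcal{C}=\{\cW:\vertiii{\cW}_*\le\gamma\}$. The assumptions are as follows.
\begin{enumerate}
\item[(A1)] The loss $l$ takes values in $[0,1]$ and is $\rho$-Lipschitz in its first argument.
\item[(A2)] Every input satisfies $\langle\bx,\bx\rangle\le1$.
\item[(A3)] In every task, $\E[\bx_{\{\mathbf{t}\}}\bx_{\{\mathbf{t}\}}^T]\preceq\frac{\kappa}{d}\bI$ for each nonempty $\mathbf{t}\subseteq[p-1]$.\footnote{As in the original proof, this includes $\mathbf{t}=[p-1]$, for which $\bx_{\{\mathbf{t}\}}$ is a column vector. We use that case only for $\bs=\{p\}$ and $\bs=[p-1]$.}
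\end{enumerate}

\subsection{The Printed Bound}

Theorem 4 of \citet{zzw20} asserts that, for an absolute constant $C$ and with probability at least $1-\delta$,
\begin{equation}
L(\hat\cW)\le\hat L(\hat\cW)+\frac{2\rho\gamma C}{mn_0}\min_{\bs}\frac1{\alpha_{\bs}}\left(\frac{\kappa m}{n_0d}\sqrt{\ln d_{\bs}}+\frac{\ln d_{\bs}}{n_0}\right)+\sqrt{\frac2m\ln\frac1\delta}.\label{eq_printed}
\end{equation}
The proof passes to the Rademacher complexity \citep{bm02}, computes the dual norm of the GTTN by Fenchel duality, and applies the matrix Bernstein inequality of \citet{tropp12} to each flattening. Earlier analyses along the same lines are those of \citet{mp13} for matrices and \citet{wst14} for tensors.

\subsection{Trace Exponential Approach}

The usual proofs of the matrix Bernstein inequality bound $\E\tr e^{\theta\bS}$ for the random sum $\bS$. The summands do not commute, so they have to be separated by the Golden--Thompson inequality \citep{aw02,oliveira09} or by Lieb's concavity theorem \citep{tropp12}. The recent survey of \citet{tropp26} takes the latter route.

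\subsection{Moment Approach}

Building on the exchangeable pairs of \citet{mjcft14}, \citet{tropp15} gave an elementary proof of the bound on the expected norm. A trace version of the GM--AM inequality controls high moments of a matrix Rademacher series, which gives a Khintchine inequality. After symmetrization, this bounds the sum in terms of the random sum of squares. A second symmetrization and a second use of the Khintchine inequality then bound the sum of squares. New proofs and refinements of the Khintchine inequality have since been found with Fock spaces \citep{bknpw26} and, for Gaussian series, with Gibbs states and integration by parts \citep{bahmani26}.

\subsection{Entropy Approach}

Our argument borrows from several entropy methods. Revealing independent variables one at a time and adding up relative entropies goes back to \citet{marton86}. \citet{rz16} bound the expectation of a selected scalar variable by the information that the selection carries. \citet{kst12} obtain Rademacher bounds from the strong convexity of matrix functions, including the negative von Neumann entropy. The closest work we know is that of \citet{ercan26}, who also combines matrix entropy with the Cauchy--Schwarz inequality and measures the variance against the mean density matrix. That work covers dependent variables and nonlinear functions. It starts from a complete modified logarithmic Sobolev inequality, which it obtains from Lieb's three-matrix inequality.

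\section{A Direct Proof}

In this section, we first determine what can be proved, then present the estimate for random matrices, and finally state the generalization bound.\footnote{Complete proofs of the three theorems are in the appendix.}

\subsection{Analysis on the Printed Bound}

The derivation of Eq. (\ref{eq_printed}) has three issues.
\begin{enumerate}
\item[1)] The proof arrives at the prefactor $2\rho\gamma C/m$, whereas the statement has $2\rho\gamma C/(mn_0)$.
\item[2)] The quantity $\kappa m/(n_0d)$ is derived as a bound on a variance but is used as a standard deviation. It should be replaced by its square root.
\item[3)] For the flattening along the task axis, that is, $\bs=\{p\}$ or $\bs=[p-1]$, one of the two variances involves $\E\langle\bx,\bx\rangle$. Assumption (A3) does not bound this by $\kappa m/d$.
\end{enumerate}
The following theorem shows that these issues affect the statement as well as its proof.

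\begin{theorem}\label{thm_false}
Let $p=3$, and fix any $C>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every choice of $\{\alpha_{\bs}\}$, there is a sequence of binary classification problems satisfying (A1)--(A3) along which the probability that Eq. (\ref{eq_printed}) holds tends to $0$. This remains so after issue 1) is repaired.
\item[(ii)] For $\alpha_{\{3\}}=1$, such a sequence exists even after both issues 1) and 2) are repaired.
\end{enumerate}
\end{theorem}

\subsection{Telescoping Entropy}

We need only the following fact about random matrices. The statement is the known matrix Bernstein bound in expectation, up to constants. Our contribution is its proof, which we have not seen elsewhere.

\begin{theorem}\label{thm_matrix}
Let $\bZ_1,\ldots,\bZ_N$ be independent real $a\times b$ random matrices with $\E\bZ_k=\mathbf{0}$ and $\|\bZ_k\|_\infty\le1$. If $\sum_k\E[\bZ_k\bZ_k^T]\preceq v\bI$ and $\sum_k\E[\bZ_k^T\bZ_k]\preceq v\bI$, then
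\begin{equation*}
\E\Big\|\sum_k\bZ_k\Big\|_\infty\le2\sqrt{v\ln(a+b)}+\ln(a+b).
\end{equation*}
\end{theorem}

The idea is easiest to see for a symmetric sum $\bS=\sum_k\bY_k$. Its top eigenvalue is $\tr(\bS\bP)$, where $\bP$ projects onto a top eigenvector. Let $\bP_k$ be the conditional expectation of $\bP$ given the first $k$ summands. On average, $\bY_k$ contributes only through the update $\bP_k-\bP_{k-1}$. Written in terms of $\bD_k=\sqrt{\bP_k}-\sqrt{\bP_{k-1}}$, this update has a linear part and a quadratic part, and these give the two terms of the bound. Finally, $\E\|\bD_k\|_F^2$ is at most the expected drop in entropy at step $k$, and the drops telescope.

\subsection{Generalization Bound}

Let $\tau=\max_i\E\langle\bx^i_1,\bx^i_1\rangle$, which is at most $1$ by (A2), and define
\begin{equation*}
v_{\bs}=\begin{cases}\max\{\kappa m/d,\ \tau\}&\text{if }\bs=\{p\}\text{ or }\bs=[p-1],\\ \kappa m/d&\text{otherwise.}\end{cases}
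\end{equation*}

\begin{theorem}\label{thm_main}
Assume (A1)--(A3) and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\cW\in\mathcal{C}$, and in particular $\hat\cW$, satisfies
\begin{equation*}
L(\cW)\le\hat L(\cW)+\frac{2\rho\gamma}{m}\min_{\bs}\frac1{\alpha_{\bs}}\left(2\sqrt{\frac{v_{\bs}\ln d_{\bs}}{n_0}}+\frac{\ln d_{\bs}}{n_0}\right)+\sqrt{\frac{1}{2mn_0}\ln\frac1\delta}.
\end{equation*}
\end{theorem}

This gives Eq. (\ref{eq_printed}) with the three issues repaired, with $C=2$, and with a last term that is smaller by a factor of $2\sqrt{n_0}$. The proof uses the GTTN only through the inequality $\alpha_{\bs}\|\cW_{\{\bs\}}\|_*\le\vertiii{\cW}_*$, so the dual norm never has to be computed.

\section{Comparison}

\subsection{Comparison of the Statements}

When $\kappa m\ge n_0d$, we have $v_{\bs}=\kappa m/d$ for all $\bs$ and $\sqrt{v_{\bs}/n_0}\le v_{\bs}/n_0$. Issues 2) and 3) are then harmless, and Theorem \ref{thm_main} implies the inequality reached in the appendix of \citet{zzw20}, with $C=2$. When $\kappa m/d\ge\max\{n_0^3,\,n_0\sqrt{\ln d_{\bs}}\}$ for all $\bs$, both $\sqrt{v_{\bs}\ln d_{\bs}/n_0}$ and $\ln d_{\bs}/n_0$ are at most $v_{\bs}\sqrt{\ln d_{\bs}}/n_0^2$. In that range Theorem \ref{thm_main} implies Eq. (\ref{eq_printed}) itself, with $C=3$.

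On the problems built for Theorem \ref{thm_false}, the gap $L(\hat\cW)-\hat L(\hat\cW)$ is at least $1/4$ with high probability, while Theorem \ref{thm_main} bounds it by $O(\sqrt{\ln n_0})$. So on these problems no valid bound improves on ours by more than a factor of that order.

\subsection{Comparison of the Proofs}

The scalar reduction is common to all the routes. Table \ref{tab} lists what each one needs for the matrix estimate.

\begin{table}[h]
\centering\small
\caption{Routes to the estimate in Theorem \ref{thm_matrix}, where $h=\ln(a+b)$ and $h'=4+8\lceil h\rceil$.}\label{tab}
\smallskip
\begin{tabular}{lp{7.6cm}l}
\toprule
Route&Ingredients&Bound\\
\midrule
\citet{tropp12,tropp26}&Lieb's theorem, operator monotonicity of the logarithm, matrix Laplace transform, bound on each moment generating function&$\sqrt{2vh}+h/3$\\[2pt]
\citet{tropp15}&GM--AM trace inequality, moment estimates, two symmetrizations, two uses of the Khintchine inequality&$\sqrt{vh'}+h'$\\[2pt]
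This paper&$\ln t\le t-1$, a telescoping sum, Cauchy--Schwarz&$2\sqrt{vh}+h$\\
\bottomrule
\end{tabular}
\end{table}

There are two reasons for the saving. Firstly, we never split a function of a sum of matrices into functions of the summands, which is what the theorems of Lieb and Golden--Thompson are needed for. Secondly, $\bY_k^2$ is only ever paired with $\bP_{k-1}$, which is independent of it. The deterministic variance therefore appears at once, and the second stage of the moment approach is unnecessary. The other routes have advantages that the generalization bound does not use: the first has better constants, and the second allows unbounded summands.

\section{Conclusion}

We have corrected the generalization bound for the GTTN and proved it under the original assumptions. Apart from basic linear algebra and probability, the proof cites only McDiarmid's inequality and the scalar contraction inequality. The noncommutative part, which was the difficult one, reduces to a telescoping sum of entropies.

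\section*{Appendix}

\subsection*{Proof for Theorem \ref{thm_false}}

This proof is not used in the other two.

\medskip\noindent{\bf Proof}. Take $n_0=n$, $m=n^2$, $\gamma=m\sqrt n$ and $d_1=d_2=r$, where $r=n^2$ in part (i) and $r=n^3$ in part (ii). In every task, let $\bx=\mathbf{e}_c\mathbf{e}_c^T$ for a uniformly random standard basis vector $\mathbf{e}_c\in\mathbb{R}^r$, and let $y$ be an independent uniform sign. Let
\begin{equation*}
l(t,y)=\min\{1,\max\{0,(1-yt)/2\}\}.
\end{equation*}
Each matrix in (A3) is diagonal with entries $0$ or $1/r$, so (A1)--(A3) hold with $\rho=1/2$ and $\kappa/d=1/r$. Since $l(t,1)+l(t,-1)=1$, we have $L(\cW)=1/2$ for every $\cW$.

Call an example \emph{fresh} if its input has not occurred earlier in the same task. Let $\cW^0_i$ be the sum of $y^i_j\bx^i_j$ over the fresh examples of task $i$. Distinct inputs are orthonormal, so $\cW^0$ has zero loss on the fresh examples and $\|\cW^0\|_F\le\sqrt{mn}$. In both parts, every flattening with $\alpha_{\bs}>0$ has $m$ rows or $m$ columns. Hence $\vertiii{\cW^0}_*\le\sqrt m\,\|\cW^0\|_F\le\gamma$, and so $\hat L(\hat\cW)\le\hat L(\cW^0)$. An example fails to be fresh with probability at most $n/r\le1/n$, which gives $\E\hat L(\cW^0)\le1/n$. By Markov's inequality,
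\begin{equation*}
L(\hat\cW)-\hat L(\hat\cW)\ge1/4\quad\text{with probability at least }1-4/n.
\end{equation*}

It remains to check that the claimed bounds on this gap tend to $0$ as $n\to\infty$. We have $2\rho\gamma/m=\sqrt n$ and $\ln d_{\bs}=O(\ln n)$, and one of the six coefficients $\alpha_{\bs}$ is at least $1/6$. The factor in front of $\sqrt{\ln d_{\bs}}$ is $\kappa m/(n_0d)=1/n$ in part (i), and it is $\sqrt{\kappa m/(n_0d)}=1/n$ in part (ii). So after the stated repairs, the claimed bound is in both parts at most
\begin{equation*}
6C\,\frac{\sqrt{\ln d_{\bs}}+\ln d_{\bs}}{\sqrt n}+\frac{\sqrt{2\ln(1/\delta)}}{n}\longrightarrow0.
\end{equation*}
Without the repair of issue 1), the bound in part (i) is smaller still.\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm_matrix}}

We begin with a standard comparison between the Hellinger distance and the relative entropy \citep[see, e.g.,][]{cl14}, and include its proof.

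\begin{lemma}\label{lem}
If $\bP$ and $\bQ$ are symmetric positive definite matrices of trace $1$, then
\begin{equation*}
\|\sqrt{\bP}-\sqrt{\bQ}\|_F^2\le\tr(\bP\ln\bP)-\tr(\bP\ln\bQ).
\end{equation*}
\end{lemma}

\noindent{\bf Proof}. Take orthonormal eigenbases $\{\mathbf{u}_i\}$ of $\bP$ and $\{\mathbf{u}'_j\}$ of $\bQ$, with eigenvalues $\lambda_i$ and $\mu_j$. Put $w_{ij}=\langle\mathbf{u}_i,\mathbf{u}'_j\rangle^2$, so that $\sum_jw_{ij}=1$. Using $\ln t\le t-1$ at $t=\sqrt{\mu_j/\lambda_i}$, the right-hand side equals
\begin{equation*}
\sum_{i,j}w_{ij}\lambda_i\ln\frac{\lambda_i}{\mu_j}\ge2\sum_{i,j}w_{ij}\big(\lambda_i-\sqrt{\lambda_i\mu_j}\big)=2-2\tr(\sqrt{\bP}\sqrt{\bQ})=\|\sqrt{\bP}-\sqrt{\bQ}\|_F^2.\tag*{$\Box$}
\end{equation*}

We now turn to Theorem \ref{thm_matrix}.

\medskip\noindent{\bf Proof}. Put $q=a+b$, $\bY_k=\left(\begin{smallmatrix}\mathbf{0}&\bZ_k\\ \bZ_k^T&\mathbf{0}\end{smallmatrix}\right)$ and $\bS=\sum_k\bY_k$. The $\bY_k$ are independent, centered, symmetric $q\times q$ matrices with $\|\bY_k\|_\infty\le1$ and $\sum_k\E[\bY_k^2]\preceq v\bI$. The largest eigenvalue of $\bS$ is $\|\sum_k\bZ_k\|_\infty$. Fix $\beta>0$ and define
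\begin{equation*}
\bP=\frac{e^{\beta\bS}}{\tr e^{\beta\bS}},\qquad\bP_k=\E[\bP\mid\bY_1,\ldots,\bY_k],\qquad\bR_k=\sqrt{\bP_k},\qquad\bD_k=\bR_k-\bR_{k-1}.
\end{equation*}
Each of $\bP_0,\ldots,\bP_N$ has trace $1$, has mean $\bP_0$, and satisfies $\bP_k\succeq q^{-1}e^{-2\beta N}\bI$. In particular, all the quantities below are bounded.

Since $(\bP_k)$ is a martingale, $\E\tr(\bP_k\ln\bP_{k-1})=\E\tr(\bP_{k-1}\ln\bP_{k-1})$. So the bounds given by Lemma \ref{lem} telescope:
\begin{equation}
\sum_{k=1}^N\E\|\bD_k\|_F^2\le\E\tr(\bP_N\ln\bP_N)-\tr(\bP_0\ln\bP_0)\le\ln q,\label{eq_entropy}
\end{equation}
where the last step holds because the entropy of a probability vector of length $q$ lies in $[0,\ln q]$. Since $\bY_k$ is independent of $\bP_{k-1}$,
\begin{equation}
\sum_{k=1}^N\E\|\bY_k\bR_{k-1}\|_F^2=\sum_{k=1}^N\E\tr(\bY_k^2\bP_{k-1})=\tr\Big(\sum_{k=1}^N\E[\bY_k^2]\,\bP_0\Big)\le v.\label{eq_variance}
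\end{equation}
The same independence gives $\E\tr(\bY_k\bP_{k-1})=0$, and conditioning on $\bY_1,\ldots,\bY_k$ gives $\E\tr(\bY_k\bP)=\E\tr(\bY_k\bP_k)$. Moreover, $\bP_k-\bP_{k-1}=\bR_{k-1}\bD_k+\bD_k\bR_{k-1}+\bD_k^2$, and all the factors are symmetric. Therefore
\begin{equation}
\E\tr(\bS\bP)=\sum_k\E\tr\big(\bY_k(\bP_k-\bP_{k-1})\big)=2\sum_k\E\langle\bY_k\bR_{k-1},\bD_k\rangle+\sum_k\E\tr(\bY_k\bD_k^2).\label{eq_split}
\end{equation}
By the Cauchy--Schwarz inequality and Eqs. (\ref{eq_entropy}) and (\ref{eq_variance}), the first term on the right is at most $2\sqrt{v\ln q}$. By $\bY_k\preceq\bI$ and Eq. (\ref{eq_entropy}), the second is at most $\ln q$. As $\beta\to\infty$, $\tr(\bS\bP)$ stays in $[-N,N]$ and tends to the largest eigenvalue of $\bS$, so bounded convergence finishes the proof.\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm_main}}

We use two textbook facts about scalar random variables.
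\begin{itemize}
\item \emph{Bounded differences} \citep{mcdiarmid89}. Let $\Phi$ be a function of $N$ independent variables that changes by at most $1/N$ when any one of them is changed. Then $\Phi\le\E\Phi+\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.
\item \emph{Contraction} \citep[Lemma 26.9]{sb14}. Let $T\subset\mathbb{R}^N$ be bounded, let $\phi_1,\ldots,\phi_N:\mathbb{R}\to\mathbb{R}$ be $\rho$-Lipschitz, and let $\sigma_k$ be independent uniform signs. Then $\E\sup_{t\in T}\sum_k\sigma_k\phi_k(t_k)\le\rho\,\E\sup_{t\in T}\sum_k\sigma_kt_k$.
\end{itemize}

\noindent{\bf Proof}. Let $N=mn_0$ and $\Phi=\sup_{\cW\in\mathcal{C}}\{L(\cW)-\hat L(\cW)\}$. By (A1), the bounded differences inequality applies to $\Phi$ and gives the last term in the theorem. It remains to bound $\E\Phi$.

Let $\hat L'$ be the empirical loss on an independent copy of the sample, so that $\E\Phi\le\E\sup_{\mathcal{C}}(\hat L'-\hat L)$ by Jensen's inequality. Swapping an example with its copy preserves the joint distribution, so we may multiply the $(i,j)$th term of $\hat L'-\hat L$ by an independent uniform sign $\sigma^i_j$. Splitting the supremum in two, and then applying contraction conditionally on the sample, we get
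\begin{equation*}
\E\Phi\le\frac2N\,\E\sup_{\cW\in\mathcal{C}}\sum_{i,j}\sigma^i_j\,l(\langle\cW_i,\bx^i_j\rangle,y^i_j)\le\frac{2\rho}N\,\E\sup_{\cW\in\mathcal{C}}\langle\cW,\cM\rangle,
\end{equation*}
where $\cM$ is the tensor with slices $\cM_i=\sum_j\sigma^i_j\bx^i_j$. Fix $\bs$ with $\alpha_{\bs}>0$. For $\cW\in\mathcal{C}$ we have $\langle\cW,\cM\rangle\le\|\cW_{\{\bs\}}\|_*\|\cM_{\{\bs\}}\|_\infty$ and $\|\cW_{\{\bs\}}\|_*\le\gamma/\alpha_{\bs}$. Hence
\begin{equation}
\E\Phi\le\frac{2\rho\gamma}{mn_0\alpha_{\bs}}\,\E\|\cM_{\{\bs\}}\|_\infty.\label{eq_reduction}
\end{equation}

Replacing $\bs$ by its complement changes none of $\|\cM_{\{\bs\}}\|_\infty$, $d_{\bs}$ and $v_{\bs}$. So in estimating this norm we may assume that $\bs\subseteq[p-1]$. Put $\bX_{ij}=(\bx^i_j)_{\{\bs\}}$ and group the columns of $\cM_{\{\bs\}}$ by task. Then
\begin{equation*}
\cM_{\{\bs\}}=\sum_{i,j}\bZ_{ij},\qquad\bZ_{ij}=\big(\mathbf{0},\ldots,\mathbf{0},\sigma^i_j\bX_{ij},\mathbf{0},\ldots,\mathbf{0}\big),
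\end{equation*}
with $\sigma^i_j\bX_{ij}$ in the $i$th of $m$ blocks. The $\bZ_{ij}$ are independent and centered, and $\|\bZ_{ij}\|_\infty\le\|\bX_{ij}\|_F\le1$ by (A2). By (A3),
\begin{equation*}
\sum_{i,j}\E[\bZ_{ij}\bZ_{ij}^T]=\sum_{i,j}\E[\bX_{ij}\bX_{ij}^T]\preceq\frac{mn_0\kappa}{d}\bI\preceq n_0v_{\bs}\bI.
\end{equation*}
The matrix $\sum_{i,j}\E[\bZ_{ij}^T\bZ_{ij}]$ is block diagonal, with blocks $n_0\E[\bX_{i1}^T\bX_{i1}]$. If $\bs\ne[p-1]$, then $\bX_{i1}^T$ is the flattening of $\bx^i_1$ along the nonempty set $[p-1]\setminus\bs$, and (A3) bounds the block by $(n_0\kappa/d)\bI$. If $\bs=[p-1]$, the block is the number $n_0\E\langle\bx^i_1,\bx^i_1\rangle\le n_0\tau$. In both cases it is at most $n_0v_{\bs}\bI$. Theorem \ref{thm_matrix} now gives
\begin{equation*}
\E\|\cM_{\{\bs\}}\|_\infty\le2\sqrt{n_0v_{\bs}\ln d_{\bs}}+\ln d_{\bs}.
\end{equation*}
Substituting this into Eq. (\ref{eq_reduction}) and minimizing over $\bs$ completes the proof.\hfill$\Box$

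\end{document}
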